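# Distribution-Free Guarantees for Leave-One-Out Variance Estimation in Covariate Adjustment with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standardization with a logistic working model is a common way to adjust for covariates in randomized trials. Lee et al. (2026) proposed an influence function-based leave-one-out (IF-LOO) variance estimator for trials with few events, and proved it consistent for a fixed distribution and a fixed model whose fit converges. We give finite-sample guarantees that require no moment, eigenvalue or convergence conditions, and that allow misspecification and separation. With $p$ coefficients and $n$ participants, IF-LOO consistently estimates the variance of the fitted influence function whenever $p=o(n)$. If $m$ events are expected and the outcome is not almost perfectly predictable, its Wald statistic is within $C(p^4/m)^{1/6}\log n$ of the standard normal law in Kolmogorov distance. This rate is optimal apart from the logarithm, and the type-I error can tend to one when $p/m^{1/4}\to\infty$. If only $s$ terms involve treatment, $sp\log^5n=o(\sqrt m)$ suffices for valid inference.

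## 1 Introduction

Prognostic baseline covariates can make the analysis of a randomized trial more precise. For a binary endpoint, regulatory guidance describes standardization as one way to use them (FDA, 2023). The analyst fits one logistic regression to both arms and averages its predictions under each assignment. The result is consistent for the marginal risk difference even if the regression is misspecified (Rosenblum and van der Laan, 2010).

Standard errors are more delicate. Lee et al. (2026) found by simulation that the estimators of Rosenblum and van der Laan (2010) and Ye et al. (2023) undercover when there are few events per coefficient. Their IF-LOO estimator evaluates each participant's influence function using a model fitted to the other participants. Their Theorem 1 proves consistency, without a rate, when the distribution and model are fixed, the population likelihood has a unique maximizer, and the fit converges. The number of events per coefficient is then of order $n$, so the theorem does not reach the setting that motivates the method.

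Other work addresses parts of this setting. Lei and Ding (2021) treat linear adjustment with many covariates, and Guo and Basse (2023) treat nonlinear models fitted separately by arm. Zhang et al. (2025) derive the bias of standardization in fixed dimension and identify a cross-arm term specific to pooled models. Alene et al. (2026) study the bias when $p$ is proportional to $n$. Zhao et al. (2026) change the point estimator and obtain normality for $p=o(n^{2/3})$, assuming bounded covariates, well-conditioned information matrices and a convergence rate for the coefficients. Qiu (2025) bounds the coverage error of augmented estimators with generic outcome learners. Chardon et al. (2026) give design-free likelihood ratio bounds for correctly specified logistic models.

We analyze the procedure of Lee et al. unchanged, over their whole class of working models and all distributions of covariates and outcomes. We replace their consistency theorem by a finite-sample bound that does not use their convergence assumption. We then determine the worst-case error of the normal approximation, up to a logarithm, as a function of the numbers of coefficients and events. The critical dimension is the fourth root of the number of events.

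The logistic fit need not concentrate around any fixed function in this generality. Our proofs compare it with a random draw from a tempered likelihood, which predicts almost as the fit does and rarely changes when a participant is removed. Such draws are known to be near-minimizers (Kalai and Vempala, 2006) and, for bounded or light-tailed losses, to be stable (McSherry and Talwar, 2007; Kuzborskij et al., 2019). Deriving normality from stability is also an established idea (e.g., Bayle et al., 2020). Our lower bound is related in spirit to the slow rates for logistic regression found by Hazan et al. (2014).

Section 2 describes the estimators and states the upper bounds. Section 3 gives the matching example, and Section 4 is a discussion. Proofs are in the appendices.

## 2 Methods

We observe independent copies $O_i=(X_i,A_i,Y_i)$, $i=1,\dots,n$, of $O=(X,A,Y)$. Treatment $A\in\{0,1\}$ is assigned by simple randomization with known probability $\pi_0$, and $Y=Y(A)\in\{0,1\}$. The estimand is $\theta=\mathbb E[Y(1)-Y(0)]$. Let $\rho=\mathbb P(Y=1)$, so that $m=n\rho$ is the expected number of events. We write $Pf$ for the expectation of $f$ at a new observation, with $f$ held fixed. The distribution and the working model may both depend on $n$.

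### 2.1 Standardized Estimator

Let $z(a,x)\in\mathbb R^p$, $2\le p\le n$, be any vector of terms that includes $1$ and $a$. The working model and its negative log-likelihood are
$$\mu_\beta(a,x)=\operatorname{expit}(\beta^\top z(a,x)),\qquad F(\beta)=\sum_{i=1}^n\ell_\beta(O_i),$$
where $\ell_\beta(O)=\log\{1+e^{-(2Y-1)\beta^\top z(A,X)}\}$.

A *maximum likelihood fit* $\hat\mu$ is any pointwise limit of $\mu_{\beta_k}$ along a sequence with $F(\beta_k)\to\inf F$. This includes the usual fit when $F$ has a minimizer. A limit also exists under separation: pass to a subsequence whose direction converges, and repeat on the orthogonal hyperplane. The standardized estimator is
$$\hat\theta=\frac1n\sum_{i=1}^n\{\hat\mu(1,X_i)-\hat\mu(0,X_i)\}.$$

> **Example 1 (Main terms model).** The running example of Lee et al. is $z(a,x)=(1,a,x^\top)^\top$. Exactly one of its terms involves treatment.

### 2.2 Variance Estimator for the Standardized Estimator

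Let $H=A/\pi_0-(1-A)/(1-\pi_0)$. For a prediction function $\mu$, define
$$\varphi_\mu(O)=H\{Y-\mu(A,X)\}+\mu(1,X)-\mu(0,X)-\theta,\qquad V(\mu)=P\varphi_\mu^2 .$$
We write $\varphi_\beta$ and $V(\beta)$ when $\mu=\mu_\beta$. Let $\hat\mu_{-i}$ be a maximum likelihood fit to $O_{-i}=(O_j)_{j\ne i}$. The IF-LOO estimator and its Wald statistic are
$$\hat V=\frac1n\sum_{i=1}^n\{\varphi_{\hat\mu_{-i}}(O_i)+\theta-\hat\theta\}^2,\qquad T=\frac{\sqrt n(\hat\theta-\theta)}{\hat V^{1/2}}.$$
The unknown $\theta$ cancels in $\hat V$. We set $0/0=0$, and otherwise $x/0=\pm\infty$ according to the sign of $x$. Let
$$\Delta_n=\sup_x|\mathbb P(T\le x)-\Phi(x)|.$$
The coverage of every Wald interval is within $2\Delta_n$ of its nominal level.

### 2.3 Main Result: Distribution-Free Bounds for IF-LOO

Let $\operatorname{Ent}(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$, and put
$$q=p\log(en/p),\qquad M=q+n\operatorname{Ent}(\rho),\qquad v=\inf_\beta V(\beta).$$
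Conditions 1–2 in Appendix A.1 record the setup above and require $\eta\le\pi_0\le1-\eta$.

**Theorem 1.** *Under Conditions 1–2, there is a constant $C$ depending only on $\eta$ such that*
$$\text{(a)}\quad \mathbb E\big[\{\hat V^{1/2}-V(\hat\mu)^{1/2}\}^2\big]\le C\frac{\sqrt{qM}}{n},$$
*and, if $v>0$,*
$$\text{(b)}\quad \Delta_n\le C\frac{(q^2M)^{1/3}}{\sqrt{nv}}.$$

Since $M\le2n$, part (a) gives $\hat V-V(\hat\mu)\to0$ in probability, uniformly over distributions, whenever $p=o(n)$. If $\hat\mu$ converges in $L_2(P)$ to some $\mu^*$, as Lee et al. assume, then $V(\hat\mu)\to V(\mu^*)$ and their Theorem 1 follows.

When events are rare, $V(\hat\mu)$ is small and relative error is what matters. Suppose that
$$v\ge c_0\rho\tag{1}$$
for a constant $c_0>0$. We always have $v\ge\mathbb E\operatorname{Var}(Y\mid A,X)$. So (1) holds if $\rho\le1/2$ and $(A,X)$ leaves a fraction $2c_0$ of the variance of $Y$ unexplained. For $p\le m$, substituting $q\le Cp\log n$ and $M\le Cm\log n$ in Theorem 1 gives the following.

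**Corollary 1.** *Under Conditions 1–2 and (1), if $p\le m$, then*
$$\mathbb E\Big[\Big\{\sqrt{\hat V/V(\hat\mu)}-1\Big\}^2\Big]\le C\Big(\frac pm\Big)^{1/2}\log n,\qquad \Delta_n\le C\Big(\frac{p^4}{m}\Big)^{1/6}\log n,$$
*where $C$ depends only on $\eta$ and $c_0$.*

Larger models are allowed when few terms involve treatment.

**Theorem 2.** *Assume Conditions 1–2 and (1), with $\eta$ and $c_0$ fixed. Suppose that $z(a,x)=(z_1(a,x),z_2(x))$ with $z_1\in\mathbb R^s$. If $sp\log^5n=o(\sqrt m)$, then $\Delta_n\to0$.*

> **Example 1 (Main terms model, cont.).** Here $s=1$. Under (1), the IF-LOO interval has asymptotically nominal coverage if $p=o(\sqrt m/\log^5n)$. The covariates may be heavy-tailed or collinear, and some categories may contain no events.

## 3 Worst-Case Study

### 3.1 Setup

We construct a trial with no treatment effect in which the bound on $\Delta_n$ is attained up to the logarithm. Take $\pi_0=1/2$, $Y(1)=Y(0)$, $p\ge5$, $m$ large and $n\ge3m$. Set
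$$d=\min\{p-4,\lfloor m^{1/3}\rfloor\},\qquad t=\tfrac12(m/d)^{1/3}.$$
The table specifies the distribution and a working model with the $d+4$ coefficients $\alpha_0,\alpha_1,\gamma,u_1,\dots,u_d,\nu$. Throughout, $w=\pm1$.

| Value of $X$ | Probability | Risk | Linear predictor, control | Linear predictor, treated |
|---|---|---|---|---|
| $(0,w)$ | $m/n$ | $1/2+3w/8$ | $\alpha_0+\gamma w$ | $\alpha_1+\gamma w$ |
| $(j,w)$, $1\le j\le d$ | $2t^2/n$ | $0$ | $\alpha_0+u_jw$ | $\alpha_1+t(\gamma+u_jw)$ |
| $*$ | the remainder | $0$ | $\alpha_0+\nu$ | $\alpha_1+\nu$ |

Group $0$ forces $\hat\gamma$ to be positive, so treated participants in groups $1,\dots,d$ are badly mispredicted. Their loss is almost linear in $u_j$, with a steep slope. Chance imbalance among them therefore moves the control predictions by an amount of order one.

### 3.2 Results

**Theorem 3.** *There are absolute constants $c,m_0>0$ such that, for all $m\ge m_0$, $n\ge3m$ and $p\ge5$, the trial above has $\theta=0$, $n\rho=m$, $v\ge7\rho/8$ and*
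$$\Delta_n\ \ge\ \tfrac12-\mathbb P(\hat\theta\le0)\ \ge\ c\min\{1,(p^4/m)^{1/6}\}.$$
*If $m\to\infty$ and $p^4/m\to\infty$, then $T\to+\infty$ in probability. The type-I error of the two-sided Wald test then tends to one.*

The lower bound concerns only the sign of $\hat\theta$, so it holds for every choice of standard error. It also shows that, even with five coefficients, no uniform bound of order $m^{-1/2}$ is possible.

## 4 Discussion

The IF-LOO interval can be justified by counting events and model terms, without conditions on the covariate distribution beyond (1). Over the class of models considered by Lee et al., the exponent $1/4$ in Corollary 1 cannot be raised. The obstruction is bias in $\hat\theta$, since $\hat V$ continues to track $V(\hat\mu)$ for $p=o(m/\log^2n)$. Theorem 2 shows that a failure at this dimension requires many treatment terms, up to logarithmic factors.

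Several questions remain. A factor $\log n$ separates our upper and lower bounds, and we do not claim that the rate in Theorem 1(a) is optimal. The constants are not explicit, so the bounds do not certify a particular trial with a handful of events. Our proofs also apply to the plug-in variance estimator, so they do not explain the advantage of IF-LOO seen in simulations. We have not treated stratified randomization.

## References

- Alene, M., Van Lancker, K. and Vansteelandt, S. (2026). On the use of G-computation in small randomized controlled trials with many covariates. arXiv:2609.37630.
- Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
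- Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Chen, L., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.
- FDA (2023). *Adjusting for Covariates in Randomized Clinical Trials for Drugs and Biological Products*.
- Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7.
- Guo, K. and Basse, G. (2023). The generalized Oaxaca-Blinder estimator. *JASA* 118.
- Hazan, E., Koren, T. and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- Kalai, A. and Vempala, S. (2006). Simulated annealing for convex optimization. *Math. Oper. Res.* 31.
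- Kuzborskij, I., Cesa-Bianchi, N. and Szepesvári, C. (2019). Distribution-dependent analysis of Gibbs-ERM principle. *COLT*.
- Lee, K., Ocampo, A., Schiffman, C., Friesenhahn, M., Rabe, C. and Rosenblum, M. (2026). Improving variance estimation for covariate adjustment with binary outcomes. arXiv:2605.06655.
- Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.
- Rosenblum, M. and van der Laan, M. (2010). Simple, efficient estimators of treatment effects in randomized trials using generalized linear models to leverage baseline variables. *Int. J. Biostat.* 6.
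- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Ye, T., Bannick, M., Yi, Y. and Shao, J. (2023). Robust variance estimation for covariate-adjusted unconditional treatment effect in randomized clinical trials with binary outcomes. *Stat. Theory Relat. Fields* 7.
- Zhang, X., Liu, L. and Chu, H. (2025). Bias reduction in g-computation for covariate adjustment in randomized clinical trials. arXiv:2509.07369.
- Zhao, S., Wang, X., Ren, Y., Zhao, H., Lu, H. and Liu, L. (2026). Adjusting for many covariates in randomized clinical trials with GLMs: bias reduction by jackknife and practical guidance. arXiv:2609.13736.

## Appendix A. Proof of Theorem 1

Constants $C,c>0$ depend only on $\eta$ and may change from line to line. "With high probability" means with probability at least $1-Cn^{-2}$. Note that $\max(p,\log n)\le q\le\min(n,M)$.

### A.1 Conditions

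1. The observations are i.i.d., $A$ is independent of $(X,Y(0),Y(1))$, and $\eta\le\pi_0\le1-\eta$ for some $\eta>0$.
2. The measurable vector $z(a,x)\in\mathbb R^p$ includes $1$ and $a$, and $2\le p\le n$. Each maximum likelihood fit is chosen as a measurable function of the observations to which it is fitted.

### A.2 Preliminaries

Let $g_\mu(x)=(1-\pi_0)\mu(1,x)+\pi_0\mu(0,x)$. Checking $A=0$ and $A=1$ shows that $\varphi_\mu=H\{Y-g_\mu(X)\}-\theta$. Hence
$$|\varphi_\mu|\le C,\qquad P\varphi_\mu=0,\qquad P(\varphi_\mu-\varphi_{\mu'})^2\le CP(\mu-\mu')^2.\tag{2}$$
For given data, $F$ is bounded below and has a Lipschitz gradient, so $\nabla F\to0$ along any minimizing sequence. The coordinates for $1$ and $a$ give $\sum_iH_i\{Y_i-\hat\mu(A_i,X_i)\}=0$. Therefore
$$n(\hat\theta-\theta)=\sum_i\varphi_{\hat\mu}(O_i).\tag{3}$$

We first record a standard uniform Bernstein inequality.

**Lemma 1.** *Let $\mathcal F$ be a pointwise measurable class of functions bounded by $C$. Suppose its $L_2(Q)$ covering numbers at radius $\epsilon\le1$ are at most $(e/\epsilon)^{Cp}$ for every probability measure $Q$. For $n'\in\{n-1,n\}$, with high probability all $f\in\mathcal F$ satisfy*
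$$\Big|\sum_{i\le n'}\{f(O_i)-Pf\}\Big|\le C\big(\sqrt{qnPf^2}+q\big).$$
*In particular, for $f\ge0$, each of $n'Pf$ and $\sum_{i\le n'}f(O_i)$ is at most twice the other plus $Cq$.*

*Proof.* For $q\le y\le Cn$, let $Z_y$ be the supremum of the left side over $nPf^2\le y$. The maximal inequality for such classes (Chernozhukov et al., 2014, Corollary 5.1) gives
$$\mathbb EZ_y\le C\{\sqrt{py\log(Cn/y)}+p\log(Cn/y)\}\le C\sqrt{qy}.$$
Talagrand's inequality (Bousquet, 2002) gives $Z_y\le2\mathbb EZ_y+C(\sqrt{yx}+x)$ with probability at least $1-e^{-x}$. Take $x=3q$ and a union bound over $y=q,2q,4q,\dots$. The last assertion uses $Pf^2\le CPf$. ∎

For a fixed bounded monotone $\psi$ and a fixed map $\zeta$ into $\mathbb R^p$, the functions $\psi(\beta^\top\zeta(O))$ satisfy the covering bound (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Every class used below is a Lipschitz combination of $(A,Y)$ and a bounded number of these, so Lemma 1 applies. By bounded convergence, its conclusions extend to the limits $\hat\mu$.

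**Lemma 2.** *With high probability, for all $r\ge q$ and all $\beta$ with $F(\beta)\le\inf F+r$,*
$$nP(\mu_\beta-\hat\mu)^2+\sum_i(\varphi_\beta-\varphi_{\hat\mu})^2(O_i)\le Cr,\qquad \Big|\sum_i(\varphi_\beta-\varphi_{\hat\mu})(O_i)\Big|\le C\sqrt{qr}.$$
*The same holds for each leave-one-out sample.*

*Proof.* Fix an observation. Let $x,x',\bar x$ be its predicted risks under $\beta$, $\beta'$ and $\bar\beta=(\beta+\beta')/2$. Direct calculation and Pinsker's inequality for Bernoulli laws give
$$\ell_\beta+\ell_{\beta'}-2\ell_{\bar\beta}=\operatorname{KL}(\bar x\|x)+\operatorname{KL}(\bar x\|x')\ge(x-x')^2.$$
Sum over the observations and let $\beta'$ run along the sequence defining $\hat\mu$. This gives $\sum_i(\mu_\beta-\hat\mu)^2(A_i,X_i)\le r$. Now use (2) and apply Lemma 1 in turn to $(\mu_\beta-\mu_{\beta'})^2$, $(\varphi_\beta-\varphi_{\beta'})^2$ and $\varphi_\beta-\varphi_{\beta'}$. ∎

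We next define the auxiliary draw. Let $F_{-i}(\beta)=F(\beta)-\ell_\beta(O_i)$. Choose a deterministic cube $[-L,L]^p$ so large that the minimum of $F$ on it is at most $\inf F+1$ with high probability, and likewise for each $F_{-i}$. The value of $L$ depends on the distribution but enters no bound. All draws and partial minimizations below are restricted to this cube.

Split $\beta=(\alpha,b)$ with $\alpha\in\mathbb R^s$, and let $G(\alpha)=\min_bF(\alpha,b)$, which is convex. For $0<\lambda\le1$, draw $\tilde\alpha$ with density proportional to $e^{-\lambda G}$. Then draw $\tilde b$ with density proportional to $e^{-\lambda F(\tilde\alpha,\cdot)}$, and put $\tilde\beta=(\tilde\alpha,\tilde b)$. Define $G_{-i}$ and $\tilde\beta_{-i}$ in the same way from $F_{-i}$. Theorem 1 needs only the case $s=p$, in which $b$ is absent.

**Lemma 3.** *With high probability $F(\tilde\beta)\le\inf F+Cq/\lambda$, and likewise for $F_{-i}(\tilde\beta_{-i})$. The draws can be coupled so that $O_i$ is independent of $(O_{-i},\tilde\beta_{-i})$ for each $i$, and*
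$$\sum_i\mathbb P(\tilde\beta\ne\tilde\beta_{-i})\le C(\lambda M+q).$$

*Proof.* Let $U$ be continuous and convex on a $k$-dimensional cube, with minimum $U(x_0)=0$. Since $U((x+x_0)/2)\le U(x)/2$, a change of variables gives $\int e^{-\lambda U}\ge2^{-k}\int e^{-\lambda U/2}$. A draw $\xi$ with density proportional to $e^{-\lambda U}$ therefore has $\mathbb Ee^{\lambda U(\xi)/2}\le2^k$. For every $\lambda>0$, Markov's inequality gives
$$\mathbb P\{U(\xi)>4(k+\log n)/\lambda\}\le n^{-2}.\tag{4}$$
Applying (4) at both stages proves the first assertion.

Suppose a density is multiplied by $e^{-U}$, with $U\ge0$, and renormalized. The new density is at least $e^{-U}$ times the old one. So the total variation distance between them is at most the mean of $1-e^{-U}$ under the old density.

Adding $O_i$ acts in this way at both stages. At the second stage, $U=\lambda\ell_\beta(O_i)$. At the first,
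$$0\le U=\lambda(G-G_{-i})(\alpha)\le\lambda\ell_{(\alpha,b_{-i}(\alpha))}(O_i),$$
where $b_{-i}(\alpha)$ is a measurable minimizer of $F_{-i}(\alpha,\cdot)$.

Put $\bar\ell_\beta=1-e^{-\lambda\ell_\beta}$. The expected total variation distance between the conditional laws of $\tilde\beta$ and $\tilde\beta_{-i}$ is thus at most $\mathbb E[P\bar\ell_{\beta'}+P\bar\ell_{\beta''}]$, where $\beta'=(\tilde\alpha_{-i},b_{-i}(\tilde\alpha_{-i}))$ and $\beta''=\tilde\beta_{-i}$. For either value, Lemma 1, the inequality $\bar\ell\le\lambda\ell$ and the first assertion give, with high probability,
$$(n-1)P\bar\ell_\beta\le2\lambda F_{-i}(\beta)+Cq\le2\lambda\inf F_{-i}+Cq.$$
The intercept-only model shows that $\mathbb E\inf F_{-i}\le n\operatorname{Ent}(\rho)\le M$. Since $\bar\ell\le1$, the expected distance is at most $C(\lambda M+q)/n$.

Finally, given the data and $\tilde\beta$, draw each $\tilde\beta_{-i}$ from a maximal coupling. Its law given the data depends only on $O_{-i}$, which gives the independence. ∎

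**Lemma 4.** *Suppose $v>0$, and let $W=\sum_i\varphi_{\tilde\beta}(O_i)/\sqrt{nV(\tilde\beta)}$. Then*
$$\sup_x|\mathbb P(W\le x)-\Phi(x)|\le C(\lambda M+q)/\sqrt{nv}.$$

*Proof.* Let $K\ge1$ be the bound in Lemma 3, and let $f_\beta=\varphi_\beta/\sqrt{nV(\beta)}$. Then $Pf_\beta=0$, $Pf_\beta^2=1/n$ and $|f_\beta|\le\kappa:=C/\sqrt{nv}$. In particular $\kappa\ge n^{-1/2}$. We may assume $\kappa K\le1$.

Put $\xi_i=f_{\tilde\beta_{-i}}(O_i)$ and $U_i=\sum_{j\ne i}f_{\tilde\beta_{-i}}(O_j)$. For bounded Lipschitz $h$, the coupling gives
$$\Big|\mathbb E[Wh(W)]-\sum_i\mathbb E[\xi_ih(U_i+\xi_i)]\Big|\le2\kappa K\|h\|_\infty.$$
Condition on $(O_{-i},\tilde\beta_{-i})$. Then $U_i$ is fixed, and $\xi_i$ has mean $0$ and variance $1/n$. Draw $\xi_i^*$ from the conditional zero-bias density $y\mapsto n\mathbb E[\xi_i1\{\xi_i>y\}]$ (Goldstein and Reinert, 1997). It satisfies $|\xi_i^*|\le\kappa$ and $\mathbb E[\xi_ih(U_i+\xi_i)]=n^{-1}\mathbb Eh'(U_i+\xi_i^*)$.

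Let $I$ be an independent uniform index and $W^*=U_I+\xi_I^*$. Then
$$|\mathbb E[Wh(W)]-\mathbb Eh'(W^*)|\le2\kappa K\|h\|_\infty,\qquad \mathbb P(|W-W^*|>2\kappa)\le K/n.\tag{5}$$
Taking $h$ to be truncation to $[-1,1]$ shows that $\mathbb E|W|\le4$.

Now let $h$ be the bounded solution of $h'(y)-yh(y)=1\{y\le x\}-\Phi(x)$. Each of $|h|$, $|h'|$ and $|yh(y)|$ is at most $1$ (Chen et al., 2011, Lemma 2.3). By (5),
$$|\mathbb P(W^*\le x)-\Phi(x)|\le2\kappa K+\mathbb E|Wh(W)-W^*h(W^*)|\le2\kappa K+2\kappa(\mathbb E|W|+1)+2K/n.$$
This is at most $C\kappa K$. The second part of (5) transfers the bound to $W$. ∎

### A.3 Proof

Let $S=\sum_i(\varphi_{\hat\mu_{-i}}-\varphi_{\hat\mu})^2(O_i)$ and $S_0=\sum_i\varphi_{\hat\mu}^2(O_i)$. The triangle inequality in $\mathbb R^n$ gives
$$\big|\sqrt{n\hat V}-\sqrt{nV(\hat\mu)}\big|\le\underbrace{\sqrt S}_{\text{A}}+\underbrace{\big|\sqrt{S_0}-\sqrt{nV(\hat\mu)}\big|}_{\text{B}}+\underbrace{\sqrt n\,|\hat\theta-\theta|}_{\text{C}}.$$

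#### A.3.1 Term A

Take $\lambda=\sqrt{q/M}$ and write
$$\varphi_{\hat\mu_{-i}}-\varphi_{\hat\mu}=(\varphi_{\hat\mu_{-i}}-\varphi_{\tilde\beta_{-i}})+(\varphi_{\tilde\beta_{-i}}-\varphi_{\tilde\beta})+(\varphi_{\tilde\beta}-\varphi_{\hat\mu}).$$
The first function is independent of $O_i$. By (2) and Lemmas 2–3, its mean square at $O_i$ is at most $Cq/(n\lambda)$. The second is bounded and vanishes unless $\tilde\beta\ne\tilde\beta_{-i}$. By Lemmas 2–3, the squares of the third sum to at most $Cq/\lambda$ with high probability. All three are bounded on the exceptional events, so
$$\mathbb ES\le C(q/\lambda+\lambda M+q)\le C\sqrt{qM}.\tag{6}$$

#### A.3.2 Terms B and C

Since $P\varphi_\mu^4\le CV(\mu)$, Lemma 1 gives $|S_0-nV(\hat\mu)|\le C\{\sqrt{qnV(\hat\mu)}+q\}$ with high probability. Treating $nV(\hat\mu)\ge q$ and $nV(\hat\mu)<q$ separately shows that Term B is at most $C\sqrt q$. By (3) and Lemma 1, $n|\hat\theta-\theta|\le C\sqrt{qn}$ with high probability, so Term C is also at most $C\sqrt q$.

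#### A.3.3 Combining the terms

With high probability,
$$\big|\sqrt{n\hat V}-\sqrt{nV(\hat\mu)}\big|\le\sqrt S+C\sqrt q.\tag{7}$$
Both variances are bounded and $q\le\sqrt{qM}$, so (6) and (7) prove part (a).

For part (b), put $K=(q^2M)^{1/3}\ge q$ and $\delta=K/\sqrt{nv}\ge cn^{-1/2}$. We may assume that $\delta$ is smaller than a suitable constant. Make a new draw $\tilde\beta$ with $\lambda=K/M\le1$. By Lemma 4, the corresponding $W$ is within $C\delta$ of the normal law.

By Lemma 3, we can apply Lemma 2 to $\tilde\beta$ with $r=Cq/\lambda=CK^2/q$. Together with (2), (3) and (7), this gives
$$\Big|n(\hat\theta-\theta)-\sum_i\varphi_{\tilde\beta}(O_i)\Big|\le CK,\qquad \big|\sqrt{n\hat V}-\sqrt{nV(\tilde\beta)}\big|\le CK,\tag{8}$$
outside an event of probability at most $Cn^{-2}+\mathbb P(S>K^2)$.

The constant prediction $\rho$ shows that $v\le C\rho(1-\rho)\le C\operatorname{Ent}(\rho)$, so $nv\le CM$. By (6),
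$$\mathbb P(S>K^2)\le\frac{C\sqrt{qM}}{K^2}=\frac{CK}{q^{3/2}\sqrt M}\le C\delta.$$
Since $V(\tilde\beta)\ge v$, (8) says that $T=(W+e_1)/(1+e_2)$ with $|e_1|,|e_2|\le C\delta$, outside an event of probability $C\delta$. Finally, $|\Phi(x\pm C\delta(1+|x|))-\Phi(x)|\le C'\delta$ uniformly in $x$ when $C\delta\le1/2$. This proves part (b). ∎

## Appendix B. Proof of Theorem 2

We hold the treatment coefficients at a stable draw and move the other coefficients toward the fit in stages.

### B.1 Preliminaries

For a seminorm $\|\cdot\|$ and a law $Q$, let $\tau(Q)=\mathbb E\min\{1,\|\Theta-\Theta'\|\}$, where $\Theta,\Theta'$ are independent draws from $Q$.

**Lemma 5.** *Let $Q,Q'$ have log-concave densities with the same support, and suppose $\log(dQ'/dQ)$ is $2$-Lipschitz for $\|\cdot\|$. If $|g|\le C$, then*
$$|Qg-Q'g|\le C\log n\,\{\tau(Q)Q|g|+\tau(Q')Q'|g|\}+Cn^{-2}.$$

*Proof.* The claim is immediate if both values of $\tau$ are at least $c/\log n$. By symmetry, assume $\tau=\tau(Q)<c/\log n$ with $c$ small. By Markov's inequality and Fubini's theorem, some $\Theta_0$ satisfies $Q(\|\Theta-\Theta_0\|\le4\tau)\ge3/4$.

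Borell's (1974) lemma states that if a symmetric convex set has log-concave measure at least $3/4$, then the complement of its dilation by $u\ge1$ has measure at most $3^{-u/2}$. Write $dQ'/dQ=e^U/Qe^U$ with $U(\Theta_0)=0$. The lemma gives $Q(|U|>8\tau u)\le e^{-u/2}$, and hence $Qe^U=1+O(\tau)$ and $Qe^{2U}\le C$.

Taking $u=8\log n$ shows that $|dQ'/dQ-1|\le C\tau\log n$ outside a set of $Q$-measure $n^{-4}$. By Cauchy–Schwarz, that set contributes at most $Cn^{-2}$. ∎

### B.2 Proof

Let $\alpha$ and $b$ be the coefficients of $z_1$ and $z_2$. Put
$$K=(sqM)^{1/3},\qquad \lambda_0=K/M\le1,\qquad r=Cq/\lambda_0=CK^2/s.$$
Since $q\le Cp\log n$ and $M\le Cm\log n$, the hypothesis gives
$$K\log n+q\log^2n=o(\sqrt m).\tag{9}$$
Draw $\tilde\beta=(\tilde\alpha,b_0)$ as in Lemma 3 with $\lambda=\lambda_0$. Let $\lambda_j=2^j\lambda_0$, and let $J\le C\log n$ be the first index with $\lambda_J\ge1$. Given the data and $\tilde\alpha$, draw $b_1,\dots,b_J$ independently of each other and of $b_0$, with densities proportional to $e^{-\lambda_jF(\tilde\alpha,\cdot)}$. Write $\beta_j=(\tilde\alpha,b_j)$.

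By (4), with high probability $F(\beta_J)\le\inf F+C\{(s+\log n)/\lambda_0+q\}$. Lemma 2 then gives
$$\Big|\sum_i(\varphi_{\hat\mu}-\varphi_{\beta_J})(O_i)\Big|\le C(K\sqrt{\log n}+q).\tag{10}$$

#### B.2.1 One stage

Fix $j<J$ and $a\in\{0,1\}$. Let $f=\mu_{\beta_j}(a,\cdot)-\mu_{\beta_{j+1}}(a,\cdot)$ and $R=\sum_iH_if(X_i)$. We claim that
$$\mathbb E|R|\le C(K+q\log n).\tag{11}$$
Let $\psi(y)$ be $y/\sqrt r$ truncated to $[-1,1]$, and let $g_i=H_if(X_i)\psi(R)$. Then $|R|\le\sqrt r+\sum_ig_i$.

Let $Q$ be the law of $(\beta_j,\beta_{j+1})$ given the data and $\tilde\alpha$. Let $Q_i$ be the corresponding law built from $O_{-i}$ and $\tilde\alpha_{-i}$. A draw from $Q_i$, together with $O_{-i}$, is independent of $O_i$. Since $\mathbb E[H\mid X]=0$, the variable $H_if(X_i)\psi(R-H_if(X_i))$ then has mean zero. By (4) and Lemma 2,
$$|\mathbb EQ_ig_i|\le Cr^{-1/2}\,\mathbb EQ_if(X_i)^2\le C\sqrt r/n.$$

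It remains to compare $Qg_i$ with $Q_ig_i$. By Lemma 3, the events $\tilde\alpha\ne\tilde\alpha_{-i}$ contribute at most $C(K+q)$ in total. When $\tilde\alpha=\tilde\alpha_{-i}$, regard $Q$ and $Q_i$ as laws of $(b_j,b_{j+1})$. The logistic loss is $1$-Lipschitz in the linear predictor, so Lemma 5 applies with the seminorm $\lambda_j\{|b_j^\top z_2(X_i)|+|b_{j+1}^\top z_2(X_i)|\}$. Write $\tau_i$ for the associated $\tau$. Claim (11) will follow from
$$\sum_i\mathbb E\big[\tau_i(Q)\,Q|f(X_i)|+\tau_i(Q_i)\,Q_i|f(X_i)|\big]\le Cq.\tag{12}$$

For $\beta=(\alpha,b)$ and $\beta'=(\alpha,b')$, define
$$\omega_{\beta,\beta'}(a,x)=\min\{1,\lambda_j|(b-b')^\top z_2(x)|\}\,|\mu_\beta(a,x)-\mu_{\beta'}(a,x)|.$$
The product $\tau_i(Q)\,Q|f(X_i)|$ is an expectation over six independent draws of $b$, each made with $\lambda_j$ or $2\lambda_j$. Its integrand is at most $2\omega(a,X_i)$ for the two draws with the largest and smallest values of $b^\top z_2(X_i)$. It is therefore at most twice the sum of $\omega(a,X_i)$ over all fifteen pairs. The same is true for $Q_i$.

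Fix one pair. Since expit is increasing,
$$\sum_k\omega_{\beta,\beta'}(A_k,X_k)\le\lambda_j(b-b')^\top\{\nabla_bF(\beta)-\nabla_bF(\beta')\}.\tag{13}$$
For $b'$ in the cube, the vector field $(b-b')e^{-\lambda F(\alpha,b)}$ has nonnegative outward flux. By the divergence theorem, a draw $b$ with density proportional to $e^{-\lambda F(\alpha,\cdot)}$ satisfies $\lambda\,\mathbb E[(b-b')^\top\nabla_bF(\alpha,b)]\le p$. Applying this to each member of the pair shows that the right side of (13) has mean at most $2p$.

Lemma 1 now gives $n\,\mathbb EP\omega(A,X)\le Cq$. Randomization gives $P\omega(a,X)\le P\omega(A,X)/\eta$. For $Q$, a second use of Lemma 1 gives $\mathbb E\sum_i\omega(a,X_i)\le Cq$. For $Q_i$, the same argument on $O_{-i}$ and the independence of $X_i$ give $\mathbb E\omega(a,X_i)\le Cq/n$. This proves (12), and hence (11).

#### B.2.2 Combining the stages

The sum $\sum_i(\varphi_{\beta_{j+1}}-\varphi_{\beta_j})(O_i)$ is a convex combination of the variables $R$ for $a=0$ and $a=1$. Summing (11) over $j$ and using (3), (9) and (10),
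$$n(\hat\theta-\theta)=\sum_i\varphi_{\tilde\beta}(O_i)+o_p(\sqrt m).$$
Theorem 1(a), (2) and Lemmas 2–3 give
$$\sqrt{n\hat V}-\sqrt{nV(\tilde\beta)}=O_p\{(qM)^{1/4}+\sqrt r\}=o_p(\sqrt m).$$
Since $nV(\tilde\beta)\ge nv\ge c_0m$, Lemma 4 and Slutsky's theorem show that $T$ converges in law to $N(0,1)$. Thus $\Delta_n\to0$. ∎

## Appendix C. Proof of Theorem 3

The table gives $n\rho=m$ and $v\ge4\,\mathbb E\operatorname{Var}(Y\mid X)=7\rho/8$. Put
$$\varepsilon=\frac{\log m}{t},\qquad \delta=\frac{dt}{\sqrt m}=\frac12\Big(\frac{d^4}m\Big)^{1/6},\qquad\bar\delta=\min(1,\delta).$$
We have $dt^3=m/8$, $t\ge m^{2/9}/2$ and $\bar\delta t\ge m^{1/6}/4$. All order symbols refer to $m\to\infty$ and are uniform in $n$, $d$ and $j$.

Let $n_{jwa}$ count the participants with $X=(j,w)$ and $A=a$. For $j\ge1$, let $D_{ja}=n_{j+a}-n_{j-a}$. By Bernstein's inequality, with probability $1-O(1/m)$:

- $n_{jwa}=t^2(1+O(\varepsilon))$ for all $j\ge1$ and all $w,a$;
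- in group $0$, every count by $(w,A,Y)$ is within $O(\sqrt{m\log m})$ of its mean.

Section C.1 works on this event.

### C.1 The Fit

The loss from participants with $X\ne*$ is coercive and strictly convex in $(\alpha_0,\alpha_1,\gamma,u)$. These coefficients therefore converge to its unique minimizer, and we omit their hats. If category $*$ is observed, then $\nu\to-\infty$ and both predictions there are zero.

*The common coefficients.* Let $x_{aw}=\operatorname{expit}(\alpha_a+\gamma w)$ and $y_{jw}=\operatorname{expit}(\alpha_1+t(\gamma+u_jw))$. Put
$$\Lambda=\frac tm\sum_{j\ge1}\sum_wn_{jw1}y_{jw},\qquad\text{so that}\qquad0\le\Lambda\le\tfrac14+O(\varepsilon).$$
The score equations for $\alpha_a$ and $\gamma$, divided by $m$, give
$$x_{a+}+x_{a-}=1+O(\varepsilon),\qquad \tfrac12\sum_a(x_{a+}-x_{a-})=\tfrac34-\Lambda+O(\varepsilon).\tag{14}$$
Hence $\gamma>0$, and some arm has $x_{a+}-x_{a-}\le3/4+O(\varepsilon)$. In that arm $x_{a\pm}\in[1/9,8/9]$, so $\gamma\le\log8$.

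Since $x_{a+}+x_{a-}-1=\sinh\alpha_a/(\cosh\alpha_a+\cosh\gamma)$, it follows that $\alpha_a=O(\varepsilon)$ in both arms. Then (14) gives $\tanh(\gamma/2)=3/4-\Lambda+O(\varepsilon)$. In particular $\gamma\ge1$ for large $m$.

Let $\tau_j=\tanh(u_j/2)$. The score equation for $u_j$, divided by $t^2$, is
$$\frac{n_{j+1}y_{j+}-n_{j-1}y_{j-}}t+\tau_j=O(\varepsilon),\tag{15}$$
where $n_{j\pm1}$ denotes $n_{jwa}$ with $w=\pm1$ and $a=1$. The larger of $y_{j\pm}$ is at least $\operatorname{expit}(t-1)\ge1-m^{-2}$. By (15), the smaller is $1-O(\varepsilon)$. Thus $\Lambda=1/4+O(\varepsilon)$ and $\gamma=\log3+O(\varepsilon)$.

*The group coefficients.* Let $\chi$ be truncation to $[-1/2,1/2]$. We claim that
$$\tau_j=-\chi(D_{j1}/t)+O(\varepsilon).\tag{16}$$
By symmetry, take $u_j\ge0$. Since $y_{j-}\ge1/2$, we have $u_j\le\gamma+O(\varepsilon)$, so $0\le\tau_j\le1/2+O(\varepsilon)$. Equation (15) becomes
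$$D_{j1}/t+n_{j-1}(1-y_{j-})/t+\tau_j=O(\varepsilon).$$
If $u_j\le\gamma-3\varepsilon$, then $1-y_{j-}=O(m^{-3})$, so $\tau_j=-D_{j1}/t+O(\varepsilon)$. Otherwise $\tau_j=1/2+O(\varepsilon)$, and $-D_{j1}/t\ge1/2-O(\varepsilon)$ because the middle term is nonnegative. Both cases give (16).

*The estimator.* We have shown that
$$g_{\hat\mu}(0,w)=\tfrac12+\tfrac w4+O(\varepsilon),\qquad g_{\hat\mu}(j,w)=\tfrac34-\tfrac w4\chi(D_{j1}/t)+O(\varepsilon).$$
The sum of the $H_i$ over one value of $X$ is $O(\sqrt{m\log m})$ in group $0$ and $O(t^2\varepsilon)$ in groups $1,\dots,d$. Identity (3) therefore gives
$$n\hat\theta=Z+B+O(\varepsilon\sqrt{m\log m}+d\log^2m)=Z+B+o(\bar\delta\sqrt m),\tag{17}$$
where
$$Z=\sum_{i\text{ in group }0}H_i\big(Y_i-\tfrac12-\tfrac{w_i}4\big),\qquad B=-\frac34\sum_{i\text{ in groups }1,\dots,d}H_i+\frac12\sum_{j=1}^d\chi(D_{j1}/t)(D_{j1}-D_{j0}).$$

### C.2 The Bias

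The moments of $B$ are computed without restricting to the event above. Reversing the signs $w$ of the control participants in group $j$ shows that $\mathbb E[D_{j0}\mid D_{j1}]=0$. Also $\mathbb ED_{j1}^2=2t^2$ and $\mathbb ED_{j1}^4\le2t^2+12t^4$. The Paley–Zygmund inequality gives $\mathbb P(|D_{j1}|\ge t)\ge c$. The first sum in $B$ is centered, so
$$\mathbb EB=\frac d2\,\mathbb E[D_{11}\chi(D_{11}/t)]\ge cdt=c\delta\sqrt m.$$

Deleting a participant changes $B$ only if that participant is in a group $j\ge1$, which has probability $4dt^2/n$. The change is then at most $C\{1+(|D_{j0}|+|D_{j1}|)/t\}$, with $D_{ja}$ computed from the other participants. The Efron–Stein inequality gives $\operatorname{Var}B\le Cdt^2\le Cm/t$.

### C.3 Combining the Terms

Condition on which participants are in group $0$ and on the data of all the others. Then $B$ is fixed, and $Z$ is a sum of i.i.d. bounded centered variables with a fixed positive variance. Their number is $2m(1+O(\varepsilon))$ with probability $1-O(1/m)$.

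Apply (17) and the classical Berry–Esseen theorem, and then expand $\Phi$ to second order about the mean of $B$. For an absolute constant $\sigma>0$, uniformly in $x$,
$$\mathbb P(n\hat\theta\le x\sqrt m)\le\mathbb E\,\Phi\Big(\frac{x-B/\sqrt m}\sigma\Big)+o(\bar\delta)\le\Phi\Big(\frac{x-c\delta}\sigma\Big)+o(\bar\delta).\tag{18}$$
Here we used that $\varepsilon$, $m^{-1/2}$ and $\operatorname{Var}(B)/m$ are all $o(\bar\delta)$.

Taking $x=0$ gives $\mathbb P(\hat\theta\le0)\le1/2-c\bar\delta$ for large $m$. The choice of $d$ gives $\bar\delta\ge c\min\{1,(p^4/m)^{1/6}\}$, and $\{T\le0\}=\{\hat\theta\le0\}$. This proves the first assertion.

If $p^4/m\to\infty$, then $\delta\to\infty$, and (18) shows that $n\hat\theta/\sqrt m\to\infty$ in probability. It remains to bound $n\hat V$ on the event of Section C.1. The $O(m)$ participants with $X\ne*$ contribute $O(1)$ each. If exactly one participant has $X=*$, that participant contributes $O(1)$. If there are several, their leave-one-out predictions are zero, and together they contribute at most $n\hat\theta^2=O(m^2/n)$. Hence $n\hat V=O_p(m)$, and $T=n\hat\theta/\sqrt{n\hat V}\to+\infty$ in probability. ∎
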